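\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lv}{\underline{v}}
\newcommand{\eps}{\varepsilon}

\title{The Order of Spatial and Path Branching in\\ Delay Constrained Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Spatial Benders algorithm of Frangioni, Galli, Mencarelli and Sorbera bounds the Delay Constrained Routing problem by an enumeration on the minimum reserved rate. It may leave a gap. Its authors propose closing it by a second enumeration, on the path, and ask which of the two should take precedence. We determine the worst-case price of either choice, for trees whose path branchings fix arcs in or out of the path and whose nodes are bounded by the exact minimum of the Benders--Lagrange value function. If some interleaving of the two enumerations proves a bound with $T\ge2$ leaves, then $2T^2/\log_3T$ leaves suffice when the rate goes first, and $3^{T/3}$ when the path goes first. The first estimate is tight up to a constant factor, and the second is attained whenever $3$ divides $T$. In particular, we construct series-parallel networks with $O(K^5)$ nodes, equal capacities and unequal costs, on which $3K$ leaves prove optimality if the rate goes first. On the same networks every arc-fixing enumeration that calls Spatial Benders at its nodes needs $3^K$ leaves, even to reach a relative gap of $10^{-10}K^{-4}$. \\*[2mm]

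{\bf Keywords:} Delay-constrained routing, Benders decomposition, Spatial branch-and-bound, Lower bounds on tree size.
\end{abstract}

\section{Introduction}\label{sec:intro}

A real-time flow in a packet network needs a path, and enough bandwidth on each arc of that path for all its packets to meet a deadline. Choosing both at minimum cost is the \emph{Delay Constrained Routing} (DCR) problem \cite{FGS2015}. The worst-case delay is a sum over the arcs, except for one term that depends on the smallest reserved rate $z$.

\smallskip
\noindent
The \emph{Spatial Benders} (SB) algorithm \cite{FGMS2026} is built on this fact. For fixed $z$ it obtains a Lagrangian bound from shortest path computations, and it minimizes this bound over $z$ by spatial branching. It is very fast on large networks, but the Lagrangian bound mixes two paths, and so a gap may remain. The conclusions of \cite{FGMS2026} suggest removing the gap by also branching on the path. They raise two issues: the branching rules must be compatible with shortest path computations, and one must decide which of the two nested enumerations is the outer one. The easiest option is to leave SB unchanged and call it as the bounding procedure of a branch-and-bound on the path.

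\smallskip
\noindent
We show that this option can be exponentially worse than the opposite one, while the converse cannot happen. We allow any path branching whose children are described by forcing and forbidding arcs, and we give every node the best bound that SB could compute there. Suppose that a tree with $T\ge2$ leaves, mixing the two kinds of branching in any order, proves some lower bound. Then:
\begin{itemize}
 \item with \emph{spatial branching first}, the same bound can be proved with $2T^2/\log_3T$ leaves, and there are instances that need $\Omega(T^2/\log T)$;
 \item with \emph{path branching first}, it can be proved with $3^{T/3}$ leaves, and for every multiple $T$ of $3$ there is an instance that needs exactly this number.
\end{itemize}
The last statement is our main result. The instances have $n=O(T^5)$ nodes, so the lower bound is $2^{\Omega(n^{1/5})}$, and it persists under an inverse polynomial tolerance. The inner spatial enumeration is counted as exact and free of charge. Hence no improvement of the cuts that SB uses to approximate its value function can avoid the lower bound. The instances use unequal arc costs and a burst that grows with the network, and the constants are large.

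\smallskip
\noindent
Section \ref{sec:prob} recalls the problem and discusses earlier work. Section \ref{sec:trees} defines the trees and proves the upper bounds. Section \ref{sec:net} builds the hard network, which Sections \ref{sec:path} and \ref{sec:spatial} use for the two lower bounds. Section \ref{sec:end} lists what remains open.

\section{Problem definition}\label{sec:prob}

We consider the single-flow single-path problem of \cite{FGMS2026}. We are given a digraph $G=(N,A)$ with a source $s$ and a destination $d$, and $\cP$ denotes the set of simple $s$-$d$ paths. Each arc $e$ has a capacity $c_e>0$, a unit cost $f_e\ge0$ and a fixed delay $\bar l_e\ge0$. The flow has a burst $\sigma$, a rate $\rho$, a maximum packet size $L$ and a deadline $\delta$, all positive. Let $V^0=[\rho,c_{max}]$, where $c_{max}=\max_ec_e\ge\rho$. The \emph{excess delay} of a path $P$ with rates $r$ is
\[
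 E_P(z,r)=\frac{\sigma}{z}+\sum_{e\in P}\Big(\frac{L}{r_e}+\bar l_e\Big)-\delta ,
\]
and the DCR problem is
\[
 v^*=\min\Big\{\sum_{e\in P}f_er_e \;:\; P\in\cP,\ z\in V^0,\ z\le r_e\le c_e\ (e\in P),\ E_P(z,r)\le0\Big\}.
\]
Relaxing the delay constraint with a multiplier $\lambda\ge0$ gives, for one path,
\begin{equation}\label{eq:psi}
 \psi_P(\lambda;z)=\min\Big\{\sum_{e\in P}f_er_e+\lambda E_P(z,r)\;:\; z\le r_e\le c_e\ (e\in P)\Big\},
\end{equation}
where a minimum over the empty set is $+\infty$. If \eqref{eq:psi} is feasible and $f_e>0$, the optimal rate on $e$ is the projection of $\sqrt{\lambda L/f_e}$ on $[z,c_e]$. For a set of paths $\cQ\subseteq\cP$ and an interval $V\subseteq V^0$ we put
\[
 \lv_{\cQ}(z)=\sup_{\lambda\ge0}\ \min_{P\in\cQ}\psi_P(\lambda;z),
 \qquad
 LB(V,\cQ)=\inf_{z\in V}\lv_{\cQ}(z).
\]
Every feasible solution with $z\in V$ and $P\in\cQ$ costs at least $LB(V,\cQ)$, and $LB$ does not decrease when $V$ or $\cQ$ shrinks. The function $\lv_{\cP}$ is the Benders--Lagrange value function of \cite[\S 4--5]{FGMS2026}. The cuts of SB underestimate it, so $LB(V^0,\cQ)$ is the best bound that SB can return when restricted to $\cQ$.

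\smallskip
\noindent
The conic formulation of DCR is due to \cite{FGS2015}, and Lagrangian methods for it are developed in \cite{FGS2024,FGMS2026}. For general nonconvex problems, the choice between integer and spatial branching has been studied empirically \cite{BG2026}. Exponential lower bounds for branch-and-bound go back to Jeroslow \cite{J1974}; see \cite{DDM} for general disjunctions. The results closest to ours compare restricted and unrestricted trees for linear problems: an exponential loss can be caused by using only sparse disjunctions \cite{BCDJ}, or by branching only on fractional variables \cite{DDMS}. In our setting both orders have the same branchings available, and only their nesting differs. We know of no earlier worst-case bounds for this question.

\section{Enumeration trees}\label{sec:trees}

A \emph{restriction} is a set of the form $\{P\in\cP: A^1\subseteq P,\ P\cap A^0=\emptyset\}$ with $A^0,A^1\subseteq A$. The intersection of two restrictions is a restriction. The nodes of a \emph{tree} are pairs $(V,\cQ)$ made of a closed interval and a restriction, and the root is $(V^0,\cP)$. There are two ways to branch.
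\begin{itemize}
 \item A \emph{spatial branching} splits $V$ at an interior point into two closed intervals, and keeps $\cQ$.
 \item A \emph{path branching} keeps $V$, and replaces $\cQ$ by two or more restrictions whose union is $\cQ$.
\end{itemize}
Path branching includes branching on an arc variable, splitting the arcs that leave a node, and fixing a prefix of the path. It also includes every rule whose children are obtained by deleting arcs. A tree \emph{proves} $\tau$ if $LB(V,\cQ)\ge\tau$ at all its leaves, which implies $v^*\ge\tau$.

\smallskip
\noindent
A tree is \emph{spatial-first} if no spatial branching lies below a path branching. It is \emph{path-first} if it has only path branchings. Each leaf of a path-first tree stands for a complete run of SB, whose inner spatial enumeration is not counted.

\subsection{Changing the order}

\begin{theorem}\label{thm:upper}
If a tree with $T\ge2$ leaves proves $\tau$, then $\tau$ is also proved by
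\begin{itemize}
 \item[(i)] a path-first tree with at most $3^{T/3}$ leaves;
 \item[(ii)] a spatial-first tree with at most $2T^2/\log_3T$ leaves.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We show by induction that a subtree with any root $(V,\cQ)$ and $T\ge1$ leaves can be replaced by one that has only path branchings and at most $3^{T/3}$ leaves. This is clear for $T=1$. For $T>1$, first replace the subtrees of the children.

Suppose that the root splits $V$ into $V'$ and $V''$. Perform on $V$ the branchings of the first subtree. Below each resulting leaf $\cQ'$ perform those of the second subtree, intersecting all restrictions with $\cQ'$. The new leaves satisfy
\[
 LB(V,\cQ'\cap\cQ'')\ge\min\{LB(V',\cQ'),\,LB(V'',\cQ'')\}\ge\tau .
\]
The numbers of leaves multiply, which preserves the estimate.

If the root has a path branching, the numbers of leaves add. It suffices to check that positive integers $n_1\le n_2$ and $T_1,T_2$ with $n_i\le3^{T_i/3}$ satisfy $n_1+n_2\le3^{(T_1+T_2)/3}$. If $n_1\ge2$, the sum is at most the product. If $n_1=1$ and $n_2\ge3$, it is at most $\frac43n_2\le3^{1/3}n_2$. If $(n_1,n_2)=(1,2)$, then $T_1+T_2\ge3$. Finally, $1+1\le3^{2/3}$.

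(ii) Let $w=\lfloor3\log_3T\rfloor$. Sort the $2T$ endpoints of the intervals of the leaves, with multiplicity. Cut $V^0$ at the entries in positions $w+1,2(w+1),\dots$, ignoring repetitions and the ends of $V^0$. Each piece has at most $w$ entries in its interior. As $3\log_3T\le T$ for integer $T$, the number of pieces is at most $1+2T/(w+1)\le T/\log_3T$.

Fix a piece $V$. Delete the nodes whose interval misses the interior of $V$, intersect the other intervals with $V$, and contract the spatial branchings left with one child. The remaining spatial branchings are at interior points of $V$. A leaf below one of them lies on one side of that point and meets the interior of $V$, so its original interval has an endpoint in the interior of $V$. Hence the maximal subtrees rooted at spatial branchings have $T_1,\dots,T_k\ge2$ leaves with $\sum_iT_i\le w$. Replace each of them as in (i). Since $3^{T_i/3}\ge2$, we have $\sum_i3^{T_i/3}\le3^{w/3}\le T$. Thus $V$ is handled by path branchings alone, with at most $2T$ leaves.
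\end{proof}

\noindent
The arithmetic in (i) is Selfridge's bound on the largest integer that can be written with $T$ ones using sums and products; see \cite{G1986}.

\subsection{Paying for the bounds}

Evaluating $LB(V,\cQ)$ requires a search over $V$, also at the leaves of a spatial-first tree. The next result accounts for this work by counting Lagrangian duals, i.e., evaluations of $\lv_{\cQ}(z)$ at single points. It uses the standard device of rounding rates to a geometric grid, cf.\ \cite{O1999}. For $\eps>0$, let $Z$ consist of the capacities and the numbers $\rho(1+\eps)^i$, $i=0,1,\dots$, that lie in $V^0$.

\begin{proposition}\label{prop:grid}
Suppose that a tree with $T$ leaves proves $\tau$. Then for each $z\in Z$ there is a tree of path branchings with at most $T$ leaves, all satisfying $\lv_{\cQ}(z)\ge\tau$. These at most $|Z|\,T$ Lagrangian duals certify $v^*\ge\tau/(1+\eps)$. Moreover, a path-first tree with at most $T^{|Z|}$ leaves proves $\tau/(1+\eps)$.
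\end{proposition}
\begin{proof}
The tree for $z$ is obtained by keeping, at each spatial branching, one child that contains $z$. Now let $z\in V^0$, and let $z'$ be the smallest point of $Z$ with $z'\ge z$. Then $z'\le(1+\eps)z$, and $c_e\ge z$ implies $c_e\ge z'$. Replacing $z$ by $z'$ and each rate $r_e\in[z,c_e]$ by $\max\{r_e,z'\}$ multiplies the cost by at most $1+\eps$ and does not increase the delay. Therefore $\psi_P(\lambda;z')\le(1+\eps)\,\psi_P(\lambda/(1+\eps);z)$, and
\[
 \lv_{\cQ}(z)\ge\lv_{\cQ}(z')/(1+\eps)\qquad\text{for all }\cQ .
\]
Every path belongs to a leaf of the tree for $z'$, which gives the bound on $v^*$. For the last claim, stack the $|Z|$ trees as in the proof of Theorem \ref{thm:upper}(i).
\end{proof}

\noindent
In particular, if $c_{max}/\rho$ and the number of distinct capacities are bounded, a path-first tree of size polynomial in $T$ comes within any fixed tolerance of $\tau$. An exponential separation on such networks therefore needs a tolerance that tends to zero.

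\section{A network where the order matters}\label{sec:net}

The network is a chain of blocks of two kinds. There are $K$ \emph{switches}. The $j$-th switch creates a duality gap when $z$ lies in a window $V_j$, and its routes are interchangeable in all other windows. There are also many \emph{selectors}. Together they make all windows equally attractive, but each has so little weight that fixing a few of them excludes no window. A tree that knows the window needs to fix one switch, whereas a tree that does not must fix all the switches or many selectors.

\subsection{The data}

Fix an integer $K\ge1$ and a number $\eta$ such that $1/\eta$ is an integer not smaller than $25$. Let
\[
 R=10^6K^4,\quad M=4KR,\quad \omega=\frac{\eta}{2K},\quad t_j=1+2j\omega,\quad m_j=1+(2j-1)\omega .
\]
Thus $1=t_0<\dots<t_K=1+\eta$, and $m_j$ is the midpoint of $[t_{j-1},t_j]$. All arcs have $c_e=1$ and $\bar l_e=0$, and
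\[
 L=1,\qquad \sigma=M,\qquad \rho=\frac{4}{8+\eta},\qquad \delta=\Big(6+\frac\eta2\Big)M .
\]
The network $G(K,\eta)$ is the series composition of $K+M$ blocks. Each block consists of internally disjoint \emph{routes} between its two end nodes.
\begin{itemize}
 \item \emph{Switch} $j=1,\dots,K$ has three routes of $4R$ arcs. Route $p$ has $R$ arcs of cost $(m_j+\omega w)^2$ for each element $w$ of the multiset $W_p$, where
 \[
  W_1=\{-1,0,0,1\},\qquad
  W_2=\{\pm\tfrac7{25},\pm\tfrac{24}{25}\},\qquad
  W_3=\{\pm\tfrac35,\pm\tfrac45\}.
 \]
 \item \emph{Selector} $i=1,\dots,M$ has two routes, each made of a \emph{heavy} and a \emph{light} arc. Their costs are $8$ and $1$ on the route \emph{off}, and $8+\alpha_i$ and $1-\alpha_i\theta_i$ on the route \emph{on}.
\end{itemize}
The numbers $\alpha_i\in(0,1]$ and $\theta_i\in[\rho,\frac12]$ are chosen in \S\ref{ssec:sel}. The network has at most $6M$ nodes, and all costs lie in $[\frac12,9]$. A path is a pair $(y,I)$, where $y\in\{1,2,3\}^K$ lists the routes taken in the switches and $I$ is the set of selectors that are on. All paths have $3M$ arcs, so a common positive fixed delay could be absorbed in $\delta$.

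\subsection{Analysis of the switches}

We write $\lambda=t^2$ with $t\in[1,1+\eta]$. For a switch arc let $u_e=\sqrt{f_e}\in[1,1+\eta]$. Summing over the $M$ switch arcs chosen by $y$, define
\[
 B_y(t)=\sum_e\big(2u_et+(t-u_e)_+^2\big),\qquad D_y(t)=\sum_e\max\{1,u_e/t\},
\]
where $x_+=\max\{x,0\}$. The function $B_y$ is convex, $B_y'(t)=2tD_y(t)$, and $D_y$ is continuous and nonincreasing. Let also
\[
 \Delta=\delta-M,\qquad \beta(z)=\Delta-\frac{2M}{z},\qquad
 S_I(z)=8Mz+M+\sum_{i\in I}\alpha_i(z-\theta_i).
\]
The function $\beta$ is increasing. The mean of the $u_e$ on any path is $1+\eta/2$, so
\begin{equation}\label{eq:ends}
 D_y(1)=\Big(1+\frac\eta2\Big)M=\beta(\tfrac12),\qquad D_y(1+\eta)=M=\beta(\rho).
\end{equation}

\begin{lemma}\label{lem:lag}
For $t\in[1,1+\eta]$ and $z\in[\rho,1]$,
\begin{equation}\label{eq:lag}
 \psi_{(y,I)}(t^2;z)\ge S_I(z)+B_y(t)-t^2\beta(z).
\end{equation}
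If $z\le\frac12$ then equality holds, and the optimal rates in \eqref{eq:psi} have excess delay $D_y(t)-\beta(z)$.
\end{lemma}
\begin{proof}
A heavy arc has $t/\sqrt{f_e}\le1.04/\sqrt8<\rho$, so its rate is $z$. A light arc has $t/\sqrt{f_e}\ge1$, so its rate is $1$. Hence the selectors cost $S_I(z)$. Together with the burst and the deadline, they contribute $2M/z+M-\delta=-\beta(z)$ to the excess delay. For a switch arc,
\[
 \min_{0<r\le1}\big(u_e^2r+t^2/r\big)=2u_et+(t-u_e)_+^2,
\]
and the minimum is attained at $r=\min\{1,t/u_e\}$. This gives \eqref{eq:lag}. The minimizer exceeds $\frac12$, so it satisfies $r\ge z$ whenever $z\le\frac12$.
\end{proof}

\noindent
The next lemma shows that each switch is visible only in its own range of multipliers. It rests on the cancellation of truncated powers with equal moments, familiar from the construction of B-splines \cite{dB1978}.

\begin{lemma}\label{lem:switch}
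\begin{itemize}
 \item[(i)] On $[t_{j-1},t_j]$, the functions $B_y$ and $D_y$ depend on $y$ only through $y_j$.
 \item[(ii)] The values $B_y(t_j)$, $D_y(t_j)$ and $B_y(m_j)$ do not depend on $y$.
 \item[(iii)] Increasing $y_j$ by one increases $m_jD_y(m_j)$ by at least $4R\omega/25$.
\end{itemize}
\end{lemma}
\begin{proof}
Each $W_p$ has four elements in $[-1,1]$, with sum $0$ and sum of squares $2$. Therefore
\[
 B_y(t)=\sum_{j=1}^K\Big(8Rm_jt+R\omega^2h_{y_j}\Big(\frac{t-m_j}{\omega}\Big)\Big),
 \qquad h_p(x)=\sum_{w\in W_p}(x-w)_+^2 .
\]
For every $p$, the function $h_p$ is continuously differentiable, with $h_p(x)=0$ for $x\le-1$, $h_p(x)=4x^2+2$ for $x\ge1$, and $h_p(0)=1$. Since $D_y(t)=B_y'(t)/(2t)$, this proves (i) and (ii). The part of $m_jD_y(m_j)=B_y'(m_j)/2$ that depends on $y$ is $R\omega h_{y_j}'(0)/2$. For $p=1,2,3$ the value $h_p'(0)/2$ is $\frac{25}{25},\frac{31}{25},\frac{35}{25}$, which proves (iii).
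\end{proof}

\noindent
We drop the subscript $y$ from the values in (ii). For $y=(1,\dots,1)$ some arc has $u_e=1+\eta$, so $D(t_0)>\dots>D(t_K)$. Define $z_j$ by $\beta(z_j)=D(t_j)$. By \eqref{eq:ends},
\[
 \tfrac12=z_0>z_1>\dots>z_K=\rho .
\]
The \emph{windows} are the intervals $V_j=[z_j,z_{j-1}]$, $j=1,\dots,K$. For $z\in[\rho,\frac12]$ let
\begin{equation}\label{eq:U}
 U_y(z)=\max\{B_y(t)-t^2\beta(z)\;:\;1\le t\le1+\eta\}.
\end{equation}
If $z\in V_j$, continuity gives a $t\in[t_{j-1},t_j]$ with $D_y(t)=\beta(z)$. We say that such a $t$ \emph{balances} $y$ at $z$. It attains the maximum in \eqref{eq:U}, because the derivative of the objective is $2t(D_y(t)-\beta(z))$ and $D_y$ is nonincreasing.

\subsection{Choosing the selectors}\label{ssec:sel}

The functions $U_y$ do not involve the costs of the selectors, so we may use them to define these costs. Let
\[
 \Phi(F)=\min\{Fz+U_y(z)\;:\;y\in\{1,2,3\}^K,\ \rho\le z\le\tfrac12\}.
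\]
This is a minimum of affine functions of $F$ with slopes in $[\rho,\frac12]$. Hence it is concave, and its difference quotients lie in $[\rho,\frac12]$. Put
\begin{gather*}
 a_i=4M+i\,\frac{\eta(9+\eta)}2,\qquad F_i=\frac{a_i^2}{2M}\qquad(i=0,\dots,M),\\
 \alpha_i=F_i-F_{i-1},\qquad \theta_i=\frac{\Phi(F_i)-\Phi(F_{i-1})}{\alpha_i}\qquad(i=1,\dots,M).
\end{gather*}
The $a_i$ go from $a_0=4M$ to $a_M=(1+\eta)(4+\eta/2)M\le4.2M$ in steps of at most $5\eta$. Consequently
\begin{equation}\label{eq:alpha}
 0<\alpha_i\le5\eta\,a_M/M\le21\eta<1,\qquad \tfrac12\ge\theta_1\ge\dots\ge\theta_M\ge\rho .
\end{equation}
From now on $\tau=M+\Phi(F_0)$, and $[k]=\{1,\dots,k\}$. Since $F_0=8M$, telescoping gives
\begin{equation}\label{eq:prefix}
 S_{[k]}(z)=\tau+F_kz-\Phi(F_k)\qquad(k=0,\dots,M).
\end{equation}

\begin{proposition}\label{prop:easy}
The optimal value of $G(K,\eta)$ is $\tau$, and $\tau<11M$. A spatial-first tree with $3K$ leaves proves $\tau$.
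\end{proposition}
\begin{proof}
Let $(y,z)$ attain $\Phi(F_0)$ and let $t$ balance $y$ at $z$. By Lemma \ref{lem:lag}, the path $(y,\emptyset)$ has rates with zero excess delay and cost $S_\emptyset(z)+U_y(z)=\tau$. Hence $v^*\le\tau$.

For given $z$, the value $S_I(z)$ is minimized by $I=\{i:\theta_i>z\}$, which has the form $[k]$ by \eqref{eq:alpha}. So \eqref{eq:prefix} and the definition of $\Phi$ give
\begin{equation}\label{eq:valid}
 S_I(z)+U_y(z)\ge\tau\qquad\text{for all }y,\ I\text{ and }z\in[\rho,\tfrac12].
\end{equation}
Split $V^0=[\rho,1]$ into $V_K,\dots,V_2$ and $V_1\cup[\frac12,1]$. On the interval that contains $V_j$, branch on the three routes of switch $j$. We claim that the leaf with $y_j=p$ has bound at least $\tau$.

Let $z\in V_j$. By Lemma \ref{lem:switch}(i), a single $t$ balances at $z$ all vectors $y$ with $y_j=p$. For this $t$, every path of the leaf has $\psi_{(y,I)}(t^2;z)=S_I(z)+U_y(z)\ge\tau$.

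Let $z\in[\frac12,1]$, and take $t=1$. The right-hand side of \eqref{eq:lag} has derivative at least $8M-2M/z^2\ge0$ with respect to $z$. At $z=\frac12$ it is at least $\tau$ by \eqref{eq:valid}, since $t=1$ balances every $y$ there. This proves the claim, and thus $v^*=\tau$.

Finally, a path $(y,\emptyset)$ with all rates equal to $1$ has delay $4M<\delta$ and cost at most $9M+(1+\eta)^2M<11M$.
\end{proof}

\noindent
We will also need a lower estimate of $\Phi$. Let $H_y(a,t)=2at-\Delta t^2+B_y(t)$. The inequality of arithmetic and geometric means gives $F_kz+2Mt^2/z\ge2a_kt$, that is,
\begin{equation}\label{eq:amgm}
 F_kz+B_y(t)-t^2\beta(z)\ge H_y(a_k,t),\qquad\text{with equality if }z=2Mt/a_k .
\end{equation}
Therefore
\begin{equation}\label{eq:Phi}
 \Phi(F_k)\ge\min_y\ \max_{1\le t\le1+\eta}H_y(a_k,t).
\end{equation}

\smallskip
\noindent
The same inequality shows that the costs are rationals with $O(\log(K/\eta))$ bits each. For each $y$, the piecewise linear function $t(\Delta-D_y(t))=\Delta t-\sum_e\max\{t,u_e\}$ increases from $a_0$ to $a_M$ on $[1,1+\eta]$. It thus equals $a_k$ at a rational $t$ of that size. The point $z=2Mt/a_k$ satisfies $\beta(z)=D_y(t)$, so by \eqref{eq:amgm} it minimizes $F_kz+U_y(z)$, with value $H_y(a_k,t)$. Hence $\Phi(F_k)$ is one of these values.

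\section{Path branching first}\label{sec:path}

A nonempty restriction of $G(K,\eta)$ allows a nonempty set of routes in each block, and contains all combinations of these routes. We say that it \emph{fixes} a block if it allows only one route there. Let $\gamma=16K\eta^2$.

\begin{lemma}\label{lem:gap}
If a nonempty restriction $\cQ$ does not fix switch $j$ and fixes at most $2K$ selectors, then $LB(V_j,\cQ)\le\tau-\gamma$.
\end{lemma}
\begin{proof}
Let $p<p'$ be two allowed routes of switch $j$, and put $m=m_j$ and $\zeta=R\omega/25$.

\emph{Choice of the point.} For $q=1,2,3$ let $a_q^*=m(\Delta-D_y(m))$, where $y$ is any vector with $y_j=q$. These numbers lie in $[a_0,a_M]$ by \eqref{eq:ends}. By Lemma \ref{lem:switch}(iii) they decrease with $q$, in steps of at least $4\zeta$. So the interval $[a_{p+1}^*+\zeta,\,a_p^*-\zeta]$ has length at least $2\zeta=R\eta/(25K)\ge5\eta$, and it contains some $a_k$. For this $k$,
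\begin{equation}\label{eq:sep}
 a_{p'}^*<a_k<a_p^*,\qquad |a_k-a_q^*|\ge\zeta\quad(q=1,2,3).
\end{equation}
Let $\bar z=2Mm/a_k$. Then
\begin{equation}\label{eq:exc}
 D_y(m)-\beta(\bar z)=(a_k-a_{y_j}^*)/m ,
\end{equation}
which is negative for $y_j=p$ and positive for $y_j=p'$. Since $D(t_j)\le D_y(m)\le D(t_{j-1})$ for all $y$, it follows that $\bar z\in V_j$.

\emph{Mixing two paths.} Choose paths $P,P'\in\cQ$ that take routes $p$ and $p'$ in switch $j$ and coincide elsewhere. Choose their common set $I$ to agree with $[k]$ on all selectors that are not fixed. By Lemmas \ref{lem:lag} and \ref{lem:switch}(ii),
\[
 \psi_P(m^2;\bar z)=\psi_{P'}(m^2;\bar z)=\Lambda,\qquad\text{where }\Lambda=S_I(\bar z)+B(m)-m^2\beta(\bar z).
\]
By \eqref{eq:exc}, the corresponding rates have excess delays $E<0<E'$. Using the same rates for any other multiplier gives
\[
 \psi_P(\lambda;\bar z)\le\Lambda+(\lambda-m^2)E,\qquad
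 \psi_{P'}(\lambda;\bar z)\le\Lambda+(\lambda-m^2)E' .
\]
One of the two right-hand sides is at most $\Lambda$, so $\lv_{\cQ}(\bar z)\le\Lambda$.

The sets $I$ and $[k]$ differ in at most $2K$ selectors, and $|\bar z-\theta_i|\le\frac12-\rho\le\eta/16$. By \eqref{eq:alpha}, $S_I(\bar z)-S_{[k]}(\bar z)\le2K\cdot21\eta\cdot\eta/16\le3K\eta^2$. Write $H$ for $H_y(a_k,m)$, which does not depend on $y$. From \eqref{eq:prefix} and the equality case of \eqref{eq:amgm} we obtain
\begin{equation}\label{eq:Lambda}
 \Lambda\le\tau-\Phi(F_k)+H+3K\eta^2 .
\end{equation}

\emph{Comparison with single paths.} Fix any $y$. The derivative of $H_y(a_k,t)$ at $t=m$ is $2(a_k-a_{y_j}^*)$. As $B_y$ is convex,
\[
 H_y(a_k,m+x)\ge H+2(a_k-a_{y_j}^*)\,x-\Delta x^2 .
\]
Take $|x|=\zeta/\Delta\le\omega$, with the sign of $a_k-a_{y_j}^*$. Then $m+x\in[1,1+\eta]$, and by \eqref{eq:sep} the right-hand side is at least $H+\zeta^2/\Delta$. Since $\Delta=(5+\eta/2)M\le21KR$, inequality \eqref{eq:Phi} yields
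\[
 \Phi(F_k)-H\ge\frac{\zeta^2}{\Delta}\ge\frac{R^2\eta^2}{2500K^2\cdot21KR}\ge19K\eta^2 .
\]
With \eqref{eq:Lambda}, this gives $\Lambda\le\tau-16K\eta^2$.
\end{proof}

\begin{corollary}\label{cor:cover}
Let the interval $V$ contain $\nu$ windows. Any family of restrictions that covers $\cP$, and whose members all satisfy $LB(V,\cQ)>\tau-\gamma$, has at least $3^\nu$ members.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:gap}, a nonempty member fixes the $\nu$ corresponding switches, or it fixes more than $2K$ selectors. In the first case it contains at most a fraction $3^{-\nu}$ of all paths. In the second case the fraction is less than $4^{-K}\le3^{-\nu}$.
\end{proof}

\noindent
We can now show that the estimate of Theorem \ref{thm:upper}(i) is attained.

\begin{theorem}\label{thm:main}
For every $K\ge1$ there is a DCR instance on a series-parallel network with $O(K^5)$ nodes, unit capacities, no fixed delays and rational costs in $[\frac12,9]$ of $O(\log(K+1))$ bits each, such that:
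\begin{itemize}
 \item[(i)] a spatial-first tree with $3K$ leaves proves $v^*$;
 \item[(ii)] for $0\le\eps\le10^{-10}K^{-4}$, every path-first tree that proves $(1-\eps)v^*$ has at least $3^K$ leaves.
\end{itemize}
\end{theorem}
\begin{proof}
Take $G(K,\frac1{25})$. Part (i) is Proposition \ref{prop:easy}. For (ii), note that
\[
 \frac{\gamma}{\tau}>\frac{16K/625}{44\cdot10^6K^5}>10^{-10}K^{-4},
\]
so $(1-\eps)\tau>\tau-\gamma$. The leaves of a path-first tree cover $\cP$, and Corollary \ref{cor:cover} applies with $V=V^0$ and $\nu=K$.
\end{proof}

\noindent
The separation remains when the spatial-first scheme pays for its bounds. In this instance each of the trees of Proposition \ref{prop:grid} has three leaves, and $c_{max}/\rho\le2.01$. Hence $O(K^4)$ Lagrangian duals in total reach the tolerance $10^{-10}K^{-4}$ when the enumeration on $z$ is the outer one. The opposite nesting needs $3^K$ runs of SB. Also, every path is feasible at rate $1$, so discarding infeasible paths does not help.

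\subsection{Other relaxations and branching rules}

The bound $3^K$ also holds for branch-and-bound on the arc variables of the conic formulation of \cite{FGS2015}, if nodes are bounded by its continuous relaxation without further cuts. Indeed, combine the two solutions in the proof of Lemma \ref{lem:gap} with the weights that cancel $E$ and $E'$. The result has cost $\Lambda$ and respects the fixed variables. By convexity it is feasible for the continuous relaxation of the modified formulation of \cite{FGMS2026} at $z=\bar z$. That relaxation is contained in the conic one, as shown in the proof of \cite[Proposition 1]{FGMS2026}.

\smallskip
\noindent
The lower bound also extends beyond restrictions. A \emph{$k$-local branching} partitions the current set of paths according to the value of an arbitrary function of at most $k$ arc variables. Nodes are still bounded by $LB(V^0,\cQ)$, however hard this is to compute.

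\begin{corollary}\label{cor:local}
For the instance and tolerances of Theorem \ref{thm:main}, every tree of $k$-local branchings that proves $(1-\eps)v^*$ has at least $2^{K/k}$ leaves.
\end{corollary}
\begin{proof}
Delete the empty nodes and contract the branchings left with one child, which do not change the set of paths. A leaf at depth $h$ is now defined by conditions on at most $kh$ blocks. Fixing these blocks as in one path of the leaf gives a restriction contained in the leaf. If $kh<K$, Lemma \ref{lem:gap} applies to it, and the leaf has bound at most $\tau-\gamma<(1-\eps)v^*$. Hence all leaves have depth at least $K/k$, while every inner node has at least two children.
\end{proof}

\section{Spatial branching first}\label{sec:spatial}

A spatial-first tree may have to repeat the same path branchings on many intervals. We force this by adding $K$ paths that must be separated from each other in every window.

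\begin{theorem}\label{thm:spatial}
For every $K\ge2$ there is a DCR instance on a series-parallel network with $O(K^5)$ nodes such that a tree with $4K$ leaves proves $v^*$, while every spatial-first tree that proves $v^*$ has at least $K^2/(1+\log_3K)$ leaves.
\end{theorem}
\begin{proof}
Start from $G(K,\eta)$ with $\eta=1/(2MK^2)$, and let $b_i=i/K$. For $i=1,\dots,K$ add an $s$-$d$ path $P_i$ with two arcs and a new middle node. Its first arc has cost $0$, capacity $\frac12$ and fixed delay $\delta-2M-2-b_i^2$. Its second arc has cost $\tau b_i^2$, capacity $K^2$ and no fixed delay. Now $V^0=[\rho,K^2]$.

For $z>\frac12$ we have $\psi_{P_i}=+\infty$. For $z\in[\rho,\frac12]$, the excess delay of $P_i$ with rates $r_1,r_2$ is
\[
 \xi+\Big(\frac1{r_1}-2\Big)+\Big(\frac1{r_2}-b_i^2\Big),
 \qquad\text{where }\xi=M\Big(\frac1z-2\Big)\in\Big[0,\frac1{8K^2}\Big].
\]
The first two terms are nonnegative. With $\lambda=\tau/b_i^2$ we get
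\[
 \psi_{P_i}(\lambda;z)\ge\min_{r>0}\ \tau\Big(b_i^2r+\frac1{b_i^2r}-1\Big)=\tau .
\]
Branch at the root into $\{P_1\},\dots,\{P_K\}$ and the set of old paths. Treat the old paths as in Proposition \ref{prop:easy}, extending the last interval to $K^2$; they have $\psi=+\infty$ for $z>1$. This tree has $4K$ leaves and proves $\tau$, so $v^*=\tau$.

Next we show that $\lv_{\cQ}(z)<\tau$ if $z\in[\rho,\frac12]$ and $\cQ$ contains two new paths. Let $b\ne b'$ be their parameters, and let
\[
 \kappa=\frac{b+b'}{b^2+b'^2-2\xi}=\frac{2(b+b')}{(b+b')^2+(b-b')^2-4\xi}.
\]
Since $(b-b')^2\ge1/K^2>4\xi$ and $b,b'\le1$, we have $1\le\kappa<2/(b+b')\le K$. Reserve $\frac12$ on the two first arcs, and $\kappa/b$ and $\kappa/b'$ on the second arcs; the latter rates lie in $[1,K^2]$. The two excess delays sum to $2\xi+(b+b')/\kappa-b^2-b'^2=0$. So for every $\lambda$, one of the two paths has $\psi$ at most the mean of the two costs, which is $\tau\kappa(b+b')/2<\tau$.

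Now take a spatial-first tree that proves $\tau$. Its spatial branchings divide $V^0$ into intervals. Suppose that $q$ of them meet $[\rho,\frac12]$, and that these contain $\nu_1,\dots,\nu_q$ windows. Each of the $q-1$ points that separate them is interior to at most one window, so $\sum_i(\nu_i+1)\ge K$. The $i$-th interval carries at least $K$ leaves by the previous paragraph. It also carries at least $3^{\nu_i}$ leaves, by Corollary \ref{cor:cover} applied to the old paths in each leaf. As $3^\nu/(\nu+1)$ is increasing for $\nu\ge0$,
\[
 \max\{K,3^\nu\}\ge\frac{K(\nu+1)}{1+\log_3K}\qquad\text{for all }\nu\ge0 .
\]
Summing over the $q$ intervals completes the proof.
\end{proof}

\section{Conclusions}\label{sec:end}

For arc-fixing rules and Benders--Lagrange bounds, the worst case favours making the enumeration on the minimum rate the outer one. Compared with an arbitrary interleaving with $T$ leaves, this order costs $\Theta(T^2/\log T)$ leaves in the worst case, whereas using SB as the bounding procedure of a path enumeration can cost $3^{T/3}$.

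Several questions remain. Our results concern the smallest trees, and do not give a rule for finding them. The hard instances are far larger than those tested in \cite{FGMS2026}, and need a tighter tolerance, so they do not predict which order is faster there. They also rely on unequal costs, and we have not settled the case of equal costs. Finally, the lower bounds do not cover cutting planes in the arc variables, or disjunctions involving many arcs. Branching on an aggregate such as $\sum_{e\in P}f_e$ may be able to imitate spatial branching, although the subproblems would then cease to be plain shortest path problems.

\end{document}
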